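# Online Learning from Three Interacting Particles: Exact Consistency and Rates Uniform in the System Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online estimation of the drift of $N$ interacting diffusions from the paths of three of them. The estimator of Sharrock, Kantas and Pavliotis is in general biased at finite $N$, and its guarantees were proved for convex potentials and elliptic noise. We show that reweighting its update removes the bias exactly. Under dissipativity and an excitation condition, the reweighted estimator is consistent at fixed $N$, and its mean square error is at most a constant times the learning rate. The constant does not depend on $N$, even when the mean-field equation has several equilibria or the noise is degenerate. For the original estimator, we improve the finite-particle term in the mean square error from at best $N^{-1/2}$ to the sharp order $N^{-2}$. We also prove a central limit theorem for the reweighted estimator, at fixed $N$ and, for convex potentials, as $N$ and time diverge at arbitrary relative speeds. The main tool is that particles forget their labels at an exponential rate independent of $N$, however slowly their empirical measure mixes.

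## 1 Introduction

The likelihood of an interacting particle system (IPS) involves the path of every particle, whereas an experiment can often follow only a few. Sharrock, Kantas and Pavliotis [1] showed that three paths suffice to run a stochastic gradient method in continuous time. With learning rate $\gamma_t$, their estimator satisfies [1, Theorems 30 and 34]

$$\mathbb E|\theta_t-\theta_0|^2\le C\big(\gamma_t+\rho(N)^2+N^{-1/(1+\alpha)}\big).\tag{1}$$

Here $\alpha\ge0$ measures the lack of uniform convexity of the potentials. In dimension $d$, the term $\rho(N)^2$ equals $N^{-1/2}$ for $d<4$, $N^{-1/2}\log(1+N)$ for $d=4$, and $N^{-2/d}$ for $d>4$. Their central limit theorem at $\theta_0$ requires at least $N\gamma_t^2\to\infty$ [1, Theorem 37].

The bound (1) does not vanish for a system of fixed size. Its proof also relies on uniform-in-time propagation of chaos and invertible noise. It therefore omits the double-well and FitzHugh–Nagumo models simulated in [1], where the hypoelliptic case is left as an open question. We show here that the error floor can be removed, and that neither convexity nor ellipticity is needed.

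### 1.1 Contributions

**Methodology.** We introduce a weight $\varepsilon$ into the three-particle update. The choice $\varepsilon=0$ gives the estimator of [1]. The choice $\varepsilon=1/N$ gives an exactly unbiased estimate of the gradient of the log-likelihood of all $N$ particles.

**Theory.** Our main result, Theorem 13, replaces (1) by

$$\mathbb E|\hat\theta_t-\theta_0|^2\le C\big(\gamma_t+(\varepsilon-1/N)^2\big),\tag{2}$$

with $C$ independent of $N$ and $t$. With $M$ triplets the leading term becomes $\gamma_t/M$, compared with $(K_1+K_2/M)\gamma_t$ in [1, Corollary 33]. We also prove almost sure convergence at fixed $N$ and a central limit theorem. For $\varepsilon=1/N$ the latter imposes no relation between $N$ and $t$. For $\varepsilon=0$ it identifies $N\asymp\gamma_t^{-1/2}$ as the scale at which the bias appears.

**Applications.** We verify all the hypotheses of (2), for every $N\ge3$, in the double-well model at every noise level and in the FitzHugh–Nagumo model.

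### 1.2 Related Work

**Parameter Estimation in IPSs.** Likelihood inference from all particles goes back to Kasonga [5], and an online version is studied in [4]. An offline estimator based on one particle is given in [6]. The closest works are [1] and its sequels [2, 3]. The sequels combine as few as one observed path with simulated particles, and their estimators generally remain biased at finite $N$. For that different algorithm, and under a global contraction condition, [3] bounds the bias by the inverse population sizes and proves a central limit theorem about the biased limit. All three papers assume invertible noise and a unique mean-field equilibrium in their theory.

**Stochastic Approximation.** Stochastic gradient descent in continuous time was developed in [7, 8]. We use the Poisson equation method [9] and Gordin's martingale approximation [26]. Our excitation condition is a relative of the conditional excitation conditions of system identification [10]. Our weights are those of classical sampling without replacement [20].

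**Long-Time Behaviour of IPSs.** Uniform-in-time propagation of chaos holds for convex potentials [11]. Phase transitions [12] obstruct mixing estimates that are uniform in $N$ [13], although local results are available near a stable phase [14, 15]. We need only the mixing of labels. A precedent is the coupling of mean-field Ising configurations of equal magnetisation in [16]. Our proof applies the argument of Hairer and Mattingly [17] to antisymmetric functions, together with a coupling by change of measure of the kind used in [19].

### 1.3 Paper Organisation

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, Section 5 treats three examples, and Section 6 concludes. Appendix A lists the known facts that we use, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$, and $\mathrm{KL}$ for relative entropy. The space $\mathcal P_q$ of laws on $\mathbb R^d$ with finite $q$th moment carries the Wasserstein distance $\mathsf W_q$. For a configuration $x=(x^1,\dots,x^N)$ and an even integer $q\ge2$, set

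$$\mu_x=\frac1N\sum_j\delta_{x^j},\qquad U_q(x)=1+\frac1N\sum_j|x^j|^q,\qquad U_q^i(x)=U_q(x)+|x^i|^q.$$

A *triplet* $\mathbf i=(i,j,k)$ consists of three distinct labels, and $U_q^{\mathbf i}=U^i_q+U^j_q+U^k_q$. Constants $C,c>0$ may change between lines. Unless a subscript says otherwise, they do not depend on $N$, on time, or on the weight and triplets chosen in Section 3.

### 2.2 The Model

For $N\ge3$, the data are generated by

$$\mathrm dx_t^i=(Ax_t^i+a_0)\,\mathrm dt+\sigma\big[B(\theta_0,x_t^i,\mu_{x_t})\,\mathrm dt+\mathrm dw_t^i\big],\qquad B(\theta,y,\mu)=\int b(\theta,y,y')\,\mu(\mathrm dy').\tag{3}$$

The matrix $A$, the vector $a_0$ and the rank-$r$ matrix $\sigma\in\mathbb R^{d\times r}$ are known. The $w^i$ are independent Brownian motions in $\mathbb R^r$. The $x_0^i$ are i.i.d. with law $\mu_0$, independently of the noise. We denote the semigroup of (3) by $P_t$ and its generator by $\mathcal A$. The path of particle $i$ determines

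$$\mathrm d\xi_t^i=(\sigma^\top\sigma)^{-1}\sigma^\top\big[\mathrm dx^i_t-(Ax_t^i+a_0)\,\mathrm dt\big]=B(\theta_0,x_t^i,\mu_{x_t})\,\mathrm dt+\mathrm dw^i_t.$$

We call (3) a *potential model* if $A=0$, $a_0=0$, $r=d$ and $\sigma b(\theta_0,y,y')=-\nabla V(y)-\nabla W(y-y')$, with $V,W\in C^2$ and $W$ even. The models of [1] have this form. Note that we have absorbed $\sigma^{-1}$ into $b$.

### 2.3 Model Assumptions

The next three assumptions are in force throughout.

**Assumption 1.** The law $\mu_0$ has moments of all orders. The set $\Theta\subseteq\mathbb R^p$ is closed and convex, has non-empty interior, and contains $\theta_0$. The function $b$ is $C^3$ in $\theta$ near $\Theta$. For $k\le3$, the derivative $\partial^k_\theta b$ is locally Lipschitz in $(y,y')$ and, for some even $q_0\ge2$,

$$|\partial_\theta^kb|^2+|\nabla_{y,y'}\partial_\theta^kb|^2\le C(1+|y|^{q_0}+|y'|^{q_0})\quad\text{uniformly in }\theta\in\Theta.$$

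**Assumption 2.** The matrix $[\sigma,A\sigma,\dots,A^{d-1}\sigma]$ has rank $d$.

**Assumption 3.** The system does not explode. For every even $q\ge2$ there are $C_q,c_q>0$ such that, for all $N,i,x,t$,

$$\mathbb E_x|x_t^i|^q\le C_q\big(1+e^{-c_qt}U^i_q(x)\big).\tag{4}$$

**Remark 4.** Suppose that $A=0$, $a_0=0$ and $b$ depends on $(y,y')$ only through $y-y'$. We then allow the *centred convention*, in which $U_q$, $U_q^i$, $\mu_x$, the bound (4) and invariant laws all refer to the positions $x^i-N^{-1}\sum_jx^j$. All coefficients are functions of these positions, so the proofs apply under either convention unless we say otherwise. Unlike [1], we drive the estimator by uncentred increments in this case too, so the centre of mass need not be observed.

We record two sufficient conditions for Assumption 3. The first is the convexity hypothesis of [1].

**(C)** The model is a potential model with $W$ convex. For some $\alpha\ge0$,

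$$\langle y-y',\nabla F(y)-\nabla F(y')\rangle\ge c\,\varsigma^\alpha(|y-y'|^2-\varsigma^2)\quad\text{for all }y,y'\text{ and }\varsigma\in(0,1).$$

Here either (a) $F=V$, or (b) $F=W$, $V=0$ and the centred convention applies.

**(D)** For some positive definite $Q$ and some $c_1>c_2\ge0$,

$$\big\langle y,Q\big(Ay+a_0+\sigma b(\theta_0,y,y')\big)\big\rangle\le C-c_1\langle y,Qy\rangle+c_2\langle y',Qy'\rangle.$$

**Proposition 5.** *Given Assumption 1, each of (C) and (D) implies Assumption 3.*

**Proposition 6.** *For each $N$ the system has a unique invariant law $\pi^N$. This law is exchangeable, and $\sup_N\pi^N(U_q^i)<\infty$ for all $q$. If $q\ge q_0$ and $|f|\le U_q$, then $|P_tf-\pi^N(f)|\le C_Ne^{-c_Nt}U_{2q}$.*

*Proofs.* See Appendix B.1.

### 2.4 The Likelihood Function

Define

$$\ell(\theta,\mu)=\frac12\int|B(\theta,y,\mu)-B(\theta_0,y,\mu)|^2\mu(\mathrm dy),\qquad\mathcal L^N(\theta)=\int\ell(\theta,\mu_x)\,\pi^N(\mathrm dx).$$

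Up to a constant, $\mathcal L^N$ is the long-run negative log-likelihood of the fully observed system, per particle and per unit time [1, Proposition 7].

An *equilibrium* of the mean-field equation is a law $\pi\in\mathcal P_{q_0}$ such that $D_\varphi(\pi)=0$ for all $\varphi\in C_c^\infty$, where

$$D_\varphi(\mu)=\int\Big[\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2\varphi)+\langle Ay+a_0+\sigma B(\theta_0,y,\mu),\nabla\varphi\rangle\Big]\mu(\mathrm dy).$$

Under (C), we reserve $\pi$ for the invariant law of the McKean–Vlasov equation, taken centred in case (b). The objective used in [1] is then $\ell(\cdot,\pi)$.

## 3 Methodology

### 3.1 An Unbiased Estimate of the Gradient

Let $b^{ij}=b(\theta,x^i,x^j)$ and $g^{ij}=\partial_\theta b^{ij}\in\mathbb R^{p\times r}$. Let $B^i=N^{-1}\sum_jb^{ij}$ and $G^i=N^{-1}\sum_jg^{ij}$. For $\varepsilon\in[0,1/3]$, set

$$G_\varepsilon^{ij}=\varepsilon g^{ii}+(1-\varepsilon)g^{ij},\qquad B^{ijk}_\varepsilon=\varepsilon b^{ii}+\varepsilon b^{ij}+(1-2\varepsilon)b^{ik},$$

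$$h_\varepsilon^{ijk}(\theta,x)=G^{ij}_\varepsilon(\theta,x)\big[B_\varepsilon^{ijk}(\theta,x)-B^i(\theta_0,x)\big].$$

When $\varepsilon=1/N$, particles $i$ and $j$ enter $B_\varepsilon^{ijk}$ with their true weights, and particle $k$ represents the other $N-2$.

**Proposition 7.** *For every $\theta$ and $x$, the average of $h^{\mathbf i}_{1/N}(\theta,x)$ over all triplets is $\partial_\theta\ell(\theta,\mu_x)$.*

*Proof.* The average of $B_{1/N}^{ijk}$ over $k\notin\{i,j\}$ is $B^i$, and the average of $G^{ij}_{1/N}$ over $j\ne i$ is $G^i$. Averaging over $i$ then gives $N^{-1}\sum_iG^i(\theta)[B^i(\theta)-B^i(\theta_0)]=\partial_\theta\ell(\theta,\mu_x)$. ∎

### 3.2 The Algorithm

Fix a family $\mathcal C$ of $M$ triplets with distinct first entries, such that no label occurs in more than three of them. The main case is $\mathcal C=\{(1,2,3)\}$. The cyclic families of [1], which use $\max(3,M)$ particles, are also allowed. From a deterministic $\hat\theta_0\in\Theta$, solve

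$$\mathrm d\hat\theta_t=-\frac{\gamma_t}M\sum_{(i,j,k)\in\mathcal C}G^{ij}_\varepsilon(\hat\theta_t,x_t)\big[B^{ijk}_\varepsilon(\hat\theta_t,x_t)\,\mathrm dt-\mathrm d\xi_t^i\big]+\mathrm dK_t.\tag{5}$$

The learning rate $\gamma$ is positive, continuous and non-increasing. The process $K$ is the normal reflection on $\partial\Theta$ [25]. It moves only when $\hat\theta_t\in\partial\Theta$, and $\langle\hat\theta_t-\theta,\mathrm dK_t\rangle\le0$ for every $\theta\in\Theta$. In [1] the iterates are assumed never to reach the boundary, in which case $K=0$. We write

$$\delta=\varepsilon-1/N.$$

## 4 Theoretical Results

### 4.1 Preliminary Results

Proposition 7 averages over all triplets, but (5) follows the same triplets for ever. The next result shows that the dynamics perform this average in a time of order one. For a family $(f^{\mathbf i})$, let $\bar f$ be its average over all triplets and $f^{\mathcal C}$ its average over $\mathcal C$.

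**Proposition 8 (Mixing of labels).** *Let $q\ge q_0$. Let $f^{ijk}(x)=F(x^i,x^j,x^k,\mu_x)$ be measurable, with $|f^{\mathbf i}|\le U_q^{\mathbf i}$. Then, for all $s,t\ge0$,*

$$|P_t(f^{\mathbf i}-\bar f)|\le Ce^{-ct}U_q^{\mathbf i},\qquad\big\|P_t(f^{\mathcal C}-\bar f)(x_s)\big\|_2\le Ce^{-ct}M^{-1/2},$$

*where $C$ and $c$ do not depend on $N$ or $F$.*

*Proof.* See Appendix B.2.

To obtain a rate, the empirical measure must also carry information about $\theta_0$. Set $\psi(\theta,x)=\langle\theta-\theta_0,\partial_\theta\ell(\theta,\mu_x)\rangle$, and let $\mathcal N\subseteq\{3,4,\dots\}$ be a non-empty set of system sizes.

**Assumption 9 (Excitation).** There are $\eta>0$, $C$ and $q$ such that, for all $N\in\mathcal N$, $\theta\in\Theta$, $x$ and $T\ge0$,

$$\mathbb E_x\int_0^T\psi(\theta,x_s)\,\mathrm ds\ge\big(\eta T-CU_q(x)\big)|\theta-\theta_0|^2.$$

**Proposition 10.** *Let $\Theta$ be compact. In (iii) and (iv), do not use the centred convention.*

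*(i) If $\mathcal L^N$ is $\eta$-strongly convex, then Assumption 9 holds with $\mathcal N=\{N\}$.*

*(ii) Suppose that (C) holds and that $\ell(\cdot,\pi)$ is $\eta_0$-strongly convex. Then, for each $\eta\in(0,\eta_0)$, Assumption 9 holds with $\mathcal N=\{N\ge N_0\}$ for some $N_0$.*

*(iii) The conclusion of (ii) holds for any potential model with $\sigma$ a multiple of the identity, provided that, for some $q_1\ge q_0$, the function $\ell(\cdot,\pi)$ is $\eta_0$-strongly convex for every equilibrium $\pi\in\mathcal P_{q_1}$.*

*(iv) Let $b=b_0+g^\top\theta$ be affine in $\theta$. Suppose that, for all $u\ne0$, $s\in[0,1/3]$ and $\nu\in\mathcal P_{q_0}$, the function*

$$R_{u,s,\nu}(y)=u^\top\Big[s\,g(y,y)+(1-s)\int g(y,y')\,\nu(\mathrm dy')\Big]$$

*is not identically zero. Then Assumption 9 holds with $\mathcal N=\{N\ge3\}$.*

*Proof.* See Appendix B.3.

Parts (i) and (ii) cover the two strong convexity hypotheses of [1]. Parts (iii) and (iv) allow phase transitions.

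### 4.2 Main Results

#### 4.2.1 Convergence

**Theorem 11.** *Fix $N\ge3$. Suppose that $\int_0^\infty\gamma_t\,\mathrm dt=\infty$ and $\int_0^\infty\gamma_t^2\,\mathrm dt<\infty$.*

*(i) Almost surely on the event that $K$ is eventually constant,*

$$\limsup_{t\to\infty}|\partial_\theta\mathcal L^N(\hat\theta_t)|\le C|\varepsilon-1/N|.$$

*(ii) If $\varepsilon=1/N$ and Assumption 9 holds with $N\in\mathcal N$, then $\hat\theta_t\to\theta_0$ almost surely.*

*Proof.* See Appendix B.4.

Thus, for $\varepsilon=1/N$, the second limit $N\to\infty$ in [1, Theorem 26] is not needed to reach stationary points of the complete likelihood.

#### 4.2.2 Convergence Rates

**Assumption 12.** We have $\gamma_t\to0$. For some $\zeta\in(0,2\eta)$ and all $s\le t$, we have $\gamma_s\le C\gamma_t\exp(\zeta\int_s^t\gamma_u\,\mathrm du)$.

The rate $\gamma_t=\gamma_0(1+t)^{-\upsilon}$ satisfies this for every $\zeta\in(0,2\eta)$ when $0<\upsilon<1$. When $\upsilon=1$ and $2\eta\gamma_0>1$, one may take $\zeta=1/\gamma_0$.

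**Theorem 13.** *Suppose that Assumptions 9 and 12 hold, and let $a\ge1$ satisfy $a\zeta<2\eta$. There is a constant $C$ such that, for all $N\in\mathcal N$, all $\varepsilon$ and $\mathcal C$, and all $t\ge0$,*

$$\mathbb E|\hat\theta_t-\theta_0|^2\le C\Big(\frac{\gamma_t}M+\gamma_t^a+\Big(\varepsilon-\frac1N\Big)^2\Big).\tag{6}$$

*In particular, three particles give the bound $C\gamma_t$ when $\varepsilon=1/N$, and $C(\gamma_t+N^{-2})$ when $\varepsilon=0$.*

*Proof.* See Appendix B.5.

**Remark 14.** The theorem applies in the setting of [1, Theorem 34]. There $\ell(\cdot,\pi)$ is $\eta_0$-strongly convex and has bounded gradient, so $\Theta$ is bounded and Proposition 10(ii) applies. The first of the conditions in [1, Assumption 27] yields Assumption 12 for some $\eta<\eta_0$, as we check in Appendix B.5. For $\varepsilon=0$, the bound is trivial when $N<N_0$. Hence the right-hand side of (1) improves to $C(\gamma_t+N^{-2})$ for all $d$ and $\alpha$.

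#### 4.2.3 Central Limit Theorem

Take $\mathcal C=\{(1,2,3)\}$. Consider a sequence $(t,N,\varepsilon)$ with $t\to\infty$ and $N\in\mathcal N$, in one of two regimes.

- **(I)** $N$ is fixed. Let $x^\circ$ be the stationary IPS. Set $\varepsilon_\circ=1/N$, $B^\circ_s=B^1(\theta_0,x_s^\circ)$ and $H=\partial^2_\theta\mathcal L^N(\theta_0)$.
- **(II)** $N\to\infty$ and (C) holds. Let the $x^{\circ,i}$ be independent stationary solutions of the McKean–Vlasov equation. Set $\varepsilon_\circ=0$, $B_s^\circ=B(\theta_0,x_s^{\circ,1},\pi)$ and $H=\partial_\theta^2\ell(\theta_0,\pi)$.

In both regimes, let $G_s^\circ=G^{12}_{\varepsilon_\circ}(\theta_0,x^\circ_s)$ and $f_s^\circ=G_s^\circ[B^{123}_{\varepsilon_\circ}(\theta_0,x_s^\circ)-B_s^\circ]$. Define

$$\beta=\mathbb E\big[G_0^\circ\,(b^{11}+b^{12}-2b^{13})(\theta_0,x_0^\circ)\big],\qquad\Gamma=\mathbb E[G_0^\circ G_0^{\circ\top}]+\int_0^\infty\mathbb E\big[f_0^\circ f_s^{\circ\top}+f_s^\circ f_0^{\circ\top}\big]\mathrm ds.$$

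**Theorem 15.** *Suppose that Assumption 9 holds and that $\theta_0\in\operatorname{int}\Theta$. Let $\gamma\in C^1$ satisfy $\gamma_t\to0$ and $-\dot\gamma_t/\gamma_t^2\to\kappa\in[0,2\eta)$. If $(\varepsilon-1/N)\gamma_t^{-1/2}\to\lambda\in\mathbb R$, then in either regime*

$$\gamma_t^{-1/2}(\hat\theta_t-\theta_0)\xrightarrow{\ \mathrm d\ }\mathsf N\big(-\lambda H^{-1}\beta,\ \Sigma\big),\qquad\Sigma=\int_0^\infty e^{\kappa u}e^{-Hu}\,\Gamma\,e^{-Hu}\,\mathrm du.$$

*Proof.* See Appendix B.6.

For $\varepsilon=1/N$ the limit is always centred. For $\varepsilon=0$ it is centred as soon as $N\gamma_t^{1/2}\to\infty$.

## 5 Examples

In each example, $\Theta$ is compact and convex, with $\theta_0$ in its interior.

### 5.1 Quadratic Confinement, Quadratic Interaction

Let $d=1$, $\sigma=1$ and $b=-\theta_1y-\theta_2(y-y')$, with both true parameters positive. Then (C) holds, and $\pi=\mathsf N(0,s^2)$ with $s^{-2}=2(\theta_{0,1}+\theta_{0,2})$.

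Suppose first that $\theta_2$ is known. Then $H=s^2$ and $\beta=-\theta_{0,2}s^2$. If $\varepsilon=0$ and $1/(N\gamma_t^{1/2})\to l\in(0,\infty)$, the limit in Theorem 15 has mean $-l\theta_{0,2}\neq0$. By Fatou's lemma,

$$\liminf\gamma_t^{-1}\mathbb E|\hat\theta_t-\theta_0|^2\ge l^2\theta_{0,2}^2.$$

Since $l$ is arbitrary, no bound of the form $C\gamma_t+o(N^{-2})$ holds for $\varepsilon=0$. Since $\Sigma>0$, the order $\gamma_t$ is also sharp for $\varepsilon=1/N$.

Suppose now that both parameters are unknown. The quadratic function $\mathcal L^N$ is strongly convex for each $N$, since $\pi^N$ is a non-degenerate Gaussian law. By Theorem 11, the choice $\varepsilon=1/N$ is consistent for every $N\ge3$.

The original estimator behaves differently. Under $\pi^N$, direct computation gives

$$\mathbb E[x^1B^1]=-\tfrac12,\qquad\mathbb E[x^2B^1]=0,\qquad\mathbb E[x^1(x^1-x^3)]=s^2,\qquad\mathbb E[x^1x^2]=\frac{s^2\theta_{0,2}}{N\theta_{0,1}},$$

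where $B^1=B^1(\theta_0,x)$. It follows that $\pi^N(h_0^{123}(\theta,\cdot))$ vanishes only at $\theta=(0,\theta_{0,1}+\theta_{0,2})$, whatever the value of $N$. Here the weights remove a bias of order one. This does not conflict with (1), because $\ell(\cdot,\pi)$ is not strongly convex.

### 5.2 Double-Well Confinement, Quadratic Interaction

Let $\sigma b=-\theta_1y^3+\theta_2y-\theta_3(y-y')$, with $\theta_{0,1}>0$ and $\theta_3$ known. For $\theta_{0,2},\theta_3>0$ and small $\sigma$, there are several equilibria [12]. The quartic term gives (D), and $\sigma R_{u,s,\nu}(y)=-u_1y^3+u_2y$ is not identically zero. By Proposition 10(iv), for every $\sigma>0$ the bound (6) holds uniformly over $N\ge3$.

### 5.3 Stochastic FitzHugh–Nagumo Model

Let $y=(y_1,y_2)$, and take

$$A=\begin{pmatrix}0&0\\1&-\theta_4\end{pmatrix},\quad a_0=\begin{pmatrix}0\\\theta_3\end{pmatrix},\quad\sigma=\begin{pmatrix}\sigma_0\\0\end{pmatrix},\quad\sigma_0b=\theta_1\big(y_1-\tfrac13y_1^3-y_2\big)-\theta_2(y_1-y_1'),$$

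with $\theta_{0,1},\theta_4,\sigma_0>0$. The parameters $\theta_3$ and $\theta_4$ can be read off the noise-free equation exactly, so we estimate $(\theta_1,\theta_2)$.

Assumption 2 holds because $[\sigma,A\sigma]=\sigma_0I$. The quartic term absorbs any multiple of $y_1^2$, so (D) holds with $Q=I$, $c_1=\theta_4/2$ and $c_2=\theta_4/4$. Finally,

$$\sigma_0R_{u,s,\nu}(y)=u_1\big(y_1-\tfrac13y_1^3-y_2\big)-u_2(1-s)\Big(y_1-\int y_1'\,\nu(\mathrm dy')\Big)$$

is not identically zero. Hence (6) holds uniformly over $N\ge3$ for this hypoelliptic, non-reversible system.

## 6 Conclusion

With finite-population weights, three particles give a consistent online estimator whose error bound does not deteriorate with the size of the system. Convexity is not needed, and the noise may be degenerate under a rank condition.

Some limitations remain. Exact consistency requires knowledge of $N$, although (6) quantifies the cost of a wrong value. The central limit theorem with $N\to\infty$ is proved only under (C). We have not treated state-dependent noise.

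## A Existing Results

**(F1)** If $w$ is a Brownian motion and $\omega$ is progressively measurable, then on the time interval $[0,1]$ we have $\mathrm{KL}(\operatorname{Law}(w+\int_0^\cdot\omega_s\,\mathrm ds)\,\|\operatorname{Law}(w))\le\frac12\mathbb E\int_0^1|\omega_s|^2\mathrm ds$ [21].

**(F2)** For probability measures $\nu,\nu'$, the mass of $\nu\wedge\nu'$ is at least $\frac12e^{-\mathrm{KL}(\nu\|\nu')}$ [22, Lemma 2.6]. For bounded $F$, we have $\nu(F)\le\mathrm{KL}(\nu\|\nu')+\log\nu'(e^F)$. Relative entropy is jointly convex and does not increase under measurable maps.

**(F3)** Suppose that a Markov semigroup satisfies $P_tU\le C(1+e^{-ct}U)$ with $U\ge1$. Suppose also that the mass of $P_1(x,\cdot)\wedge P_1(x',\cdot)$ is bounded away from zero for $x,x'$ in each sublevel set of $U$. Then there is a unique invariant law, and $P_t(x,\cdot)$ is within $C'e^{-c't}U(x)$ of it in total variation [18].

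**(F4)** Let $\mathrm dX=-\nabla E(X)\,\mathrm dt+\sigma\,\mathrm dw$ be non-explosive, with $\sigma$ scalar and invariant law $\Pi$. Then $\Pi\propto e^{-2E/\sigma^2}$. If $X_t$ has law $\varrho_t\Pi$, and $I_t=4\int|\nabla\sqrt{\varrho_t}|^2\mathrm d\Pi$, then $\frac{\sigma^2}2\int_0^\infty I_t\,\mathrm dt\le\mathrm{KL}(\varrho_0\Pi\|\Pi)$ [23, Section 5.2].

**(F5)** If a sequence of continuous martingales starts at zero, and the terminal brackets converge in probability to a deterministic matrix, then the terminal values converge in law to the centred Gaussian law with that covariance [24, Section 1.2].

**(F6)** Under (C), the McKean–Vlasov equation has a stationary solution whose law $\pi$ has moments of all orders, and $\pi$ may be taken centred in case (b). See [11] and [1, Appendix A].

## B Proofs

### B.1 Proofs for Section 2

*Proof of Proposition 5.* Let $q=2n$. Under (D), set $Y^i=\langle x^i,Qx^i\rangle^n$ and $\bar Y=N^{-1}\sum_iY^i$. Young's inequality gives

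$$\mathcal AY^i\le C-(2c_2+c)Y^i+2c_2\bar Y,\qquad c=n(c_1-c_2).$$

Hence $\mathcal A\bar Y\le C-c\bar Y$, which excludes explosion. Gronwall's lemma, applied first to $\bar Y$ and then to $Y^i$, gives (4).

Under (C), the drift of $x^i-x^j$ is

$$-[\nabla V(x^i)-\nabla V(x^j)]-\frac1N\sum_l[\nabla W(x^i-x^l)-\nabla W(x^j-x^l)].$$

Taking $\varsigma=1/2$ gives $\mathcal A|x^i-x^j|^q\le C-c|x^i-x^j|^q$. With $\bar x=N^{-1}\sum_jx^j$, we have $|x^i-\bar x|^q\le N^{-1}\sum_j|x^i-x^j|^q$. This settles case (b), in which $\bar x_t$ has no drift.

In case (a), let $Y=N^{-1}\sum_i|x^i|^2$. Since $\nabla W$ is odd and monotone, $\mathcal AY\le C-cY$. Since $|\nabla Y|^2=4Y/N$, also $\mathcal AY^n\le C-cY^n$. The inequalities $|\bar x|^q\le Y^n\le U_q$ complete the proof. ∎

The next lemma says that the entropy cost of moving some particles depends on how many are moved, and not on $N$.

**Lemma 16.** *Let $u,v\in(\mathbb R^d)^N$ vanish outside a set $I$ of labels. Then*

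$$\mathrm{KL}\big(\operatorname{Law}_x(x_1+v)\,\big\|\,P_1(x+u,\cdot)\big)\le C\sum_{i\in I}\big(U^i_{q_0}(x)+|u^i|^{q_0}+|v^i|^{q_0}\big).$$

*Proof.* By Assumption 2, there are deterministic paths $\Delta^i$ and controls $k^i$ on $[0,1]$ such that

$$\dot\Delta^i=A\Delta^i+\sigma k^i,\qquad\Delta^i_0=u^i,\qquad\Delta_1^i=v^i,\qquad|\Delta_t^i|+|k_t^i|\le C(|u^i|+|v^i|).$$

The process $x_t+\Delta_t$ solves (3) from $x+u$, with $w^i$ replaced by $w^i+\int_0^\cdot\omega_s^i\,\mathrm ds$, where

$$\omega_t^i=k_t^i+B^i(\theta_0,x_t)-B^i(\theta_0,x_t+\Delta_t).$$

The noise is additive and the drift is locally Lipschitz, so the solution is a measurable function of the driving path. By (F1) and (F2), the entropy is at most $\frac12\mathbb E_x\int_0^1\sum_i|\omega^i_t|^2\mathrm dt$.

For $i\in I$, Assumption 1 gives

$$|\omega^i|^2\le C\Big(|k^i|^2+U^i_{q_0}(x_t)+|\Delta^i|^{q_0}+\frac1N\sum_{j\in I}|\Delta^j|^{q_0}\Big).$$

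For $l\notin I$, only the terms $j\in I$ of $B^l$ change. By Jensen's inequality,

$$|\omega^l|^2\le\frac CN\sum_{j\in I}\big(1+|x_t^l|^{q_0}+|x_t^j|^{q_0}+|\Delta^j|^{q_0}\big).$$

Sum over all labels and apply (4). ∎

*Proof of Proposition 6.* By (4), Lemma 16 and (F2), we may apply (F3) with $U=U_{2q}$. Uniqueness gives exchangeability. Letting $t\to\infty$ in (4), after truncation, gives the moment bound. The last claim follows from the Cauchy–Schwarz inequality with respect to the measure $|P_t(x,\cdot)-\pi^N|$. ∎

### B.2 Proof of Proposition 8

**Lemma 17.** *Let $q\ge q_0$, let $J$ be a set of at most six labels, and put $U=\sum_{j\in J}U_q^j$. Let $\tau$ exchange two coordinates with labels in $J$. If $f\circ\tau=-f$ and $|f|\le U$, then $|P_tf|\le Ce^{-ct}U$.*

*Proof.* By (4), there are $T\ge1$ and $C_0$, independent of $N$, such that $P_TU\le C_0+U/4$. Let $R=8C_0$. Fix $x$, and write $\nu=P_T(x,\cdot)$ and $\nu'=P_T(\tau x,\cdot)$.

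Apply Lemma 16 with $u=\tau x-x$ and $v=0$. Only two particles are moved, so $\mathrm{KL}(\nu\|\nu')\le CU(x)$. By (F2), if $U(x)\le R$ then $\nu\wedge\nu'$ has mass at least some $p_0\in(0,1)$ independent of $N$.

The dynamics commute with $\tau$, so $\nu'$ is the image of $\nu$ under $\tau$. Therefore $\nu\wedge\nu'$ is $\tau$-invariant, and every function that is odd under $\tau$ has zero integral against it. Put $s=p_0/(2C_0)$. For odd $f$ with $|f|\le1+sU$, we obtain

$$|P_Tf(x)|=\Big|\int f\,\mathrm d(\nu-\nu\wedge\nu')\Big|\le1-p_0\mathbf 1_{\{U(x)\le R\}}+s\big(C_0+U(x)/4\big).$$

If $U(x)\le R$, the right-hand side is at most $1-p_0/2+sU(x)/4$. If $U(x)>R$, it is at most $1+\frac38sU(x)$. In both cases it is at most $\varrho\,(1+sU(x))$, where

$$\varrho=\max\Big\{1-\frac{p_0}2,\ \frac{1+\frac38sR}{1+sR}\Big\}<1.$$

Since $P_Tf$ is again odd, we may iterate. Times between multiples of $T$ are covered by (4). ∎

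*Proof of Proposition 8.* Given triplets $\mathbf i$ and $\mathbf i'$, let $J$ be the set of their labels. At most three transpositions within $J$ carry $\mathbf i$ to $\mathbf i'$, by correcting one entry at a time. Thus $f^{\mathbf i}-f^{\mathbf i'}$ is a sum of at most three functions of the form $f^{\mathbf j}-f^{\mathbf j}\circ\tau$. Each is odd under its transposition $\tau$ and bounded by $2U$. Lemma 17 gives

$$|P_t(f^{\mathbf i}-f^{\mathbf i'})|\le Ce^{-ct}\big(U_q^{\mathbf i}+U_q^{\mathbf i'}\big).$$

The average of $U^{\mathbf i'}_q$ over $\mathbf i'$ is at most $6U_q$, which proves the first bound.

Now let $Y^{\mathbf i}=P_t(f^{\mathbf i}-\bar f)(x_s)$. Then $\sum_{\mathbf i}Y^{\mathbf i}=0$ and $\|Y^{\mathbf i}\|_2\le Ce^{-ct}$. Since $M\le N$, we may assume that $N\ge6$. By exchangeability, $\mathbb E\langle Y^{\mathbf i},Y^{\mathbf i'}\rangle$ takes a single value $v$ on pairs of disjoint triplets. A triplet meets at most $9N^2$ triplets and is disjoint from at least $N^3/36$. The zero sum therefore gives $|v|\le Ce^{-2ct}/N$. Each member of $\mathcal C$ meets at most nine members, so

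$$\|Y^{\mathcal C}\|_2^2\le Ce^{-2ct}(M^{-1}+N^{-1})\le Ce^{-2ct}M^{-1}.\qquad∎$$

### B.3 Proof of Proposition 10

Assumption 1 gives $|\partial_\theta^k\ell(\theta,\mu)|\le C(1+\mu(|\cdot|^{q_0}))$ for $k\le3$. Moreover $\partial_\theta\ell(\theta_0,\mu)=0$. With $z=\theta-\theta_0$ and $z'=\theta'-\theta_0$, it follows that

$$|\psi(\theta,\cdot)|\le C|z|^2U_{q_0},\qquad|\psi(\theta,\cdot)-\psi(\theta',\cdot)|\le C|\theta-\theta'|(|z|+|z'|)U_{q_0}.\tag{7}$$

Part (i) follows from (7) and Proposition 6, since $\pi^N(\psi(\theta,\cdot))\ge\eta|z|^2$. For part (ii) we use the synchronous coupling of [11], started from a general initial condition.

**Lemma 18.** *Assume (C). Let $x^{\circ,i}$ be independent stationary solutions of the McKean–Vlasov equation, driven by the $w^i$, with initial values independent of $x_0$. Set $u(t)=N^{-1}\sum_i\mathbb E|x_t^i-x_t^{\circ,i}|^2$, with $x_t$ centred in case (b). Then $u(t)\to0$ as $\min(N,t)\to\infty$, uniformly over initial conditions for which $\mathbb EU_2(x_0)$ is bounded.*

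*Proof.* By conditional independence,

$$\mathbb E\Big|\frac1N\sum_j\nabla W(x^{\circ,i}-x^{\circ,j})-(\nabla W*\pi)(x^{\circ,i})\Big|^2\le\frac CN.$$

The noise cancels in $e^i=x^i-x^{\circ,i}$. After symmetrisation, the remaining interaction terms contribute

$$-\frac1{N^2}\sum_{i,j}\big\langle e^i-e^j,\nabla W(x^i-x^j)-\nabla W(x^{\circ,i}-x^{\circ,j})\big\rangle\le0$$

to the derivative of $N^{-1}\sum_i|e^i|^2$. In case (a) we conclude that

$$u'\le-2c\varsigma^\alpha u+2c\varsigma^{\alpha+2}+C(u/N)^{1/2},\quad\text{so}\quad u(t)\le e^{-c\varsigma^\alpha t}u(0)+2\varsigma^2+C_\varsigma/N.$$

In case (b), the displayed sum gives the same inequality for $N^{-1}\sum_i\mathbb E|e^i-\bar e|^2$, where $\bar e$ is the mean of the $e^i$. This suffices, because $\mathbb E|N^{-1}\sum_ix^{\circ,i}|^2\le C/N$. Finally, $\varsigma$ is arbitrary. ∎

*Proof of (ii) and (iii).* Let $\Lambda(\mu)=\min_{\theta\in\Theta}\lambda_{\min}(\partial_\theta^2\ell(\theta,\mu))$, so that $\psi(\theta,x)\ge\Lambda(\mu_x)|z|^2$. The function $\Lambda$ is continuous on $\mathcal P_{q_0}$, and $|\Lambda(\mu_x)|\le CU_{q_0}(x)$. We may take $q_1$ even, with $q_1=q_0$ in (ii). Set $q=2q_1$. We claim that, for every $R$,

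$$\liminf_{N,T\to\infty}\ \inf_{U_q(x)\le R}\ \frac1T\int_0^T\mathbb E_x\Lambda(\mu_{x_s})\,\mathrm ds\ge\eta_0.\tag{8}$$

Take any sequence $(N,T,x)$ with $N,T\to\infty$ and $U_q(x)\le R$. Consider the law of $\mu_{x_s}$, where $s$ is uniform on $[0,T]$. By (4), these laws are tight on $\mathcal P_{q_1}$, and $\Lambda$ is uniformly integrable under them. It suffices to show that every limit point $\mathsf Q$ is carried by $\{\Lambda\ge\eta_0\}$. In (ii), Lemma 18 gives $\mathsf Q=\delta_\pi$.

In (iii), write $P_s(x,\cdot)=\varrho_s\pi^N$. By convexity and Lemma 16,

$$\mathrm{KL}(P_1(x,\cdot)\|\pi^N)\le\int\mathrm{KL}\big(P_1(x,\cdot)\|P_1(x',\cdot)\big)\,\pi^N(\mathrm dx')\le C_RN.$$

Hence $\int_1^\infty I_s\,\mathrm ds\le C_RN$ by (F4). Fix $\varphi\in C_c^\infty$, and let $F(x)=N^{-1}\sum_i\varphi(x^i)$ and $D(x)=\mathcal AF(x)=D_\varphi(\mu_x)$. Then $|\nabla F|^2\le C/N$ and $|\nabla D|^2\le CU_{q_0}/N$. Integration by parts gives, for almost every $s\ge1$,

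$$\mathbb E_x[(D\tanh D)(x_s)]=-\frac{\sigma^2}2\int\big\langle\nabla F,\nabla(\varrho_s\tanh D)\big\rangle\,\mathrm d\pi^N\le\frac{C_R}N+C\Big(\frac{I_s}N\Big)^{1/2}.$$

The average of the left-hand side over $[0,T]$ is thus $O(N^{-1}+T^{-1/2})$. Since $D_\varphi\tanh D_\varphi$ is continuous and non-negative, $D_\varphi=0$ holds $\mathsf Q$-almost surely. Using a countable dense family of test functions, we see that $\mathsf Q$ is carried by equilibria. This proves (8).

Now fix $\eta<\eta_1<\eta_0$. Given $R$, choose $T_0$ and $N_0$ such that the time average in (8), with $T=T_0$, is at least $\eta_1$ whenever $N\ge N_0$ and $U_q(x)\le R$. For other $x$, the average is at least $-CU_q(x)$. For all $x$ it is therefore at least $\eta_1-CU_{2q}(x)/R$, with $C$ independent of $R$.

By the Markov property and (4), the average over $[kT_0,(k+1)T_0]$ is at least

$$\eta_1-C'R^{-1}\big(1+e^{-ckT_0}U_{2q}(x)\big).$$

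Choose $R$ with $C'/R\le\eta_1-\eta$, and sum over $k$. A final incomplete block costs at most $CT_0U_{2q}(x)$. ∎

*Proof of (iv).* Fix a unit vector $u$ and a label $i$, and let $q=2q_0$. We have $u^\top G^i(x)=R_{u,1/N,\nu}(x^i)$, where $\nu$ is the empirical measure of the other $N-1$ particles. Put $F=|u^\top G^i|^2\wedge1$.

Let $\mathsf v$ be an independent standard Gaussian vector. The map

$$(u,s,\nu,y)\mapsto\mathbb E\big[|R_{u,s,\nu}(y+\mathsf v)|^2\wedge1\big]$$

is continuous and positive, so it is bounded away from zero on compact sets. If $U_q^i(x)\le L$, then by (4) the pair $(x^i,\nu)$ at time one lies, with probability at least $1/2$, in a compact subset of $\mathbb R^d\times\mathcal P_{q_0}$ that depends only on $L$.

Let $\Pi$ be the law of $x_1$ after $\mathsf v$ is added to its $i$th coordinate. We have just shown that $\Pi(F)\ge c_L>0$. Lemma 16 and convexity give $\mathrm{KL}(\Pi\|P_1(x,\cdot))\le C_L$. By (F2), for $k>0$,

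$$kc_L\le C_L+\log P_1e^{kF}(x)\le C_L+e^kP_1F(x).$$

Taking $k=(C_L+1)/c_L$, we find that $P_1F\ge e^{-k}(1-U_q^i/L)$ everywhere. Since $\psi=N^{-1}\sum_i|z^\top G^i|^2$, it follows that

$$P_1\psi\ge e^{-k}(1-2U_q/L)|z|^2.$$

For $L$ large enough, (4) gives $P_{1+t}\psi\ge\frac12e^{-k}(1-e^{-ct}U_q)|z|^2$. Integrate in $t$, using $\psi\ge0$ on the first unit of time. ∎

### B.4 Proof of Theorem 11

From now on, $z_t=\hat\theta_t-\theta_0$ and $h_\varepsilon=h_\varepsilon^{\mathcal C}$. The symbol $\mathcal U$ denotes any function of the form $CM^{-1}\sum_{\mathbf i\in\mathcal C}U_q^{\mathbf i}$. A power of such a function is bounded by another one, and every moment of $\mathcal U(x_t)$ is bounded uniformly in $N$ and $t$.

Equation (5) reads

$$\mathrm d\hat\theta_t=-\gamma_th_\varepsilon(\hat\theta_t,x_t)\,\mathrm dt+\gamma_t\,\mathrm d\mathsf n_t+\mathrm dK_t,\qquad\mathrm d\mathsf n_t=\frac1M\sum_{(i,j,k)\in\mathcal C}G_\varepsilon^{ij}\,\mathrm dw^i_t.$$

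The first entries are distinct, so $\operatorname{tr}\mathrm d\langle\mathsf n\rangle_t\le M^{-1}\mathcal U(x_t)\,\mathrm dt$. Also $|\partial_\theta^kh_\varepsilon|\le\mathcal U$ for $k\le2$, and $|h_\varepsilon-h_{1/N}|\le|\delta|\,\mathcal U$. Apply Itô's formula to $|z_t-z_s|^2$, discard the non-positive reflection term, and use Gronwall's lemma. For $s\le t\le s+1$, this gives

$$\|z_t-z_s\|_2^2\le C\gamma_s^2\Big(\frac1M+\sup_{s\le u\le t}\|h_\varepsilon(\hat\theta_u,x_u)\|^2_2\Big)\le C\gamma_s^2.\tag{9}$$

**Lemma 19.** *Fix $N$, and suppose that $\int_0^\infty\gamma^2_t\,\mathrm dt<\infty$. Let $F(\theta,x)$ and its Lipschitz constant in $\theta$ be bounded by $\mathcal U(x)$, with $\pi^N(F(\theta,\cdot))=0$. Then $\int_0^t\gamma_sF(\hat\theta_s,x_s)\,\mathrm ds$ converges almost surely.*

*Proof.* By Proposition 6, $v=\int_0^\infty P_sF\,\mathrm ds$ satisfies the same bounds as $F$, with constants depending on $N$. The variables

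$$D_n=\int_n^{n+1}F(\hat\theta_n,x_s)\,\mathrm ds+v(\hat\theta_n,x_{n+1})-v(\hat\theta_n,x_n)$$

are martingale differences bounded in $L^2$. With $v_n=v(\hat\theta_n,x_n)$, the bound (9) gives

$$\int_n^{n+1}\gamma_sF(\hat\theta_s,x_s)\,\mathrm ds=\gamma_nD_n+\gamma_nv_n-\gamma_{n+1}v_{n+1}+r_n,\qquad\|r_n\|_1\le C_N(\gamma_n^2+\gamma_n-\gamma_{n+1}).$$

The series $\sum\gamma_nD_n$ and $\sum r_n$ converge almost surely. Both $\gamma_nv_n$ and $\gamma_n\int_n^{n+1}|F(\hat\theta_s,x_s)|\,\mathrm ds$ tend to zero almost surely, since their second moments are summable. ∎

*Proof of Theorem 11.* Let $\Delta^j=b^{1j}(\theta)-B^1(\theta_0)$, and define

$$\mathcal J(\theta)=\frac12\int\Big[\varepsilon^2|\Delta^1|^2+\varepsilon(1-\varepsilon)\big(2\langle\Delta^1,\Delta^2\rangle+|\Delta^2|^2\big)+(1-\varepsilon)(1-2\varepsilon)\langle\Delta^2,\Delta^3\rangle\Big]\mathrm d\pi^N.$$

This function and its first three derivatives are bounded. By exchangeability, $\partial_\theta\mathcal J=\pi^N(h_\varepsilon)$. By Proposition 7, $|\partial_\theta\mathcal J-\partial_\theta\mathcal L^N|\le C|\delta|$.

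Let $\Psi\in C^2$ have bounded first and second derivatives on $\Theta$. Itô's formula, Lemma 19 and the square integrability of $\gamma$ show that

$$\Psi(\hat\theta_t)+\int_0^t\gamma_s\langle\partial_\theta\Psi,\partial_\theta\mathcal J\rangle(\hat\theta_s)\,\mathrm ds-\int_0^t\langle\partial_\theta\Psi(\hat\theta_s),\mathrm dK_s\rangle\tag{10}$$

converges almost surely.

On the event in (i), the choice $\Psi=\mathcal J$ gives $\int_0^\infty\gamma_s|\partial_\theta\mathcal J(\hat\theta_s)|^2\mathrm ds<\infty$. For $\Psi=|\partial_\theta\mathcal J|^2$, the first integral in (10) then converges absolutely, so $|\partial_\theta\mathcal J(\hat\theta_t)|^2$ converges. Its limit is zero because $\int\gamma=\infty$. This proves (i).

For (ii), divide the inequality in Assumption 9 by $T$ and let $T\to\infty$. This gives

$$\langle\theta-\theta_0,\partial_\theta\mathcal L^N(\theta)\rangle\ge\eta|\theta-\theta_0|^2.\tag{11}$$

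Since $|\partial_\theta\mathcal L^N|\le C$, the set $\Theta$ is bounded. Take $\Psi=|\theta-\theta_0|^2$. The last two terms of (10), with their signs, are non-decreasing. Hence $|z_t|^2$ converges and $\int_0^\infty\gamma_t|z_t|^2\mathrm dt<\infty$, so $z_t\to0$. ∎

### B.5 Proof of Theorem 13

Let $m(t)=\mathbb E|z_t|^2$. By (11), $\Theta$ is bounded, so (6) holds with exponent zero in place of $a$. Suppose that it holds with an exponent $a'\ge0$. We prove it for any $a\in(0,a'+1/2]$ with $a\zeta<2\eta$. Finitely many such steps give the theorem. Set

$$e_t=M^{-1}+\delta^2/\gamma_t+\gamma_t^{a'-1/2}.$$

We use two elementary facts. First, Assumption 12 and $\gamma_t\to0$ imply that, for every $c>0$,

$$\gamma_s/\gamma_t+e_s/e_t+e_t/e_s\le C_c\exp(c(t-s)),\qquad s\le t.\tag{12}$$

Second, let $0\le Y\le C$ be a random variable. Splitting according to whether $\mathcal U(x_s)\le\gamma_t^{-\nu}$ gives

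$$\mathbb E[Y\mathcal U(x_s)]\le\gamma_t^{-\nu}\,\mathbb EY+C_{\nu,n}\gamma_t^n\qquad\text{for all }\nu,n>0\text{ and }s,t\ge0.\tag{13}$$

**Step 1: increments.** By the induction hypothesis and (13) with $\nu=1/2$,

$$\mathbb E[|z_t|^2\mathcal U(x_s)]\le Ce_t.\tag{14}$$

Propositions 7 and 8 give $\|h_{1/N}(\theta_0,x_t)\|_2^2\le C/M$. Hence $\|h_\varepsilon(\hat\theta_t,x_t)\|_2^2\le Ce_t$. Sum (9) over unit intervals and use (12). For every $c>0$, we obtain

$$\|z_t-z_s\|_2\le C_c\,\gamma_te_t^{1/2}\exp(c(t-s)),\qquad s\le t.\tag{15}$$

**Step 2: the error due to fixed labels.** Let

$$\tilde h(\theta,x)=h_{1/N}(\theta,x)-\partial_\theta\ell(\theta,\mu_x),\qquad\phi(\theta,x)=\langle\theta-\theta_0,\tilde h(\theta,x)\rangle.$$

We claim that

$$|\mathbb E\phi(\hat\theta_t,x_t)|\le C\gamma_te_t.\tag{16}$$

By Proposition 7, we may apply Proposition 8 to $\tilde h(\theta,\cdot)$ and to $\tilde h(\theta,\cdot)-\tilde h(\theta',\cdot)$. Thus $\|P_k\tilde h(\theta_0,x_s)\|_2\le C\exp(-ck)M^{-1/2}$, and

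$$|P_k\phi(\theta,\cdot)-P_k\phi(\theta',\cdot)|\le|\theta-\theta'|\Big(|P_k\tilde h(\theta_0,\cdot)|+\exp(-ck)(|z|+|z'|)\,\mathcal U\Big).$$

Let $t_k=\max(t-k,0)$, and write

$$\phi(\hat\theta_t,x_t)=\phi(\hat\theta_0,x_t)+\sum_{0\le k<t}\big[\phi(\hat\theta_{t_k},x_t)-\phi(\hat\theta_{t_{k+1}},x_t)\big].$$

Condition the $k$th summand on the past up to time $t_k$. By Cauchy–Schwarz, (14) and (15), its expectation has modulus at most $C\exp(-ck)\gamma_{t_k}e_{t_k}$. By (12), these bounds sum to at most $C\gamma_te_t$. The initial term contributes at most $C\exp(-ct)\le C\gamma_t^{a'+1/2}\le C\gamma_te_t$. This proves (16).

**Step 3: a weighted estimate.** For each $q$ there is a $t_*$ such that

$$\mathbb E[|z_t|^2U_q(x_t)]\le Cm(t)+C\gamma_te_t,\qquad t\ge t_*.\tag{17}$$

To see this, let $L=(a'+1)c_q^{-1}\log(1/\gamma_t)$. By (12), $0\le L\le t$ for large $t$. Taking $c$ small in (15) gives $\|z_t-z_{t-L}\|_2^2\le C\gamma_t^{3/2}e_t$. Hence, by (13),

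$$\mathbb E[|z_t-z_{t-L}|^2U_q(x_t)]\le C\gamma_te_t.$$

By (4) and the Markov property at time $t-L$,

$$\mathbb E[|z_{t-L}|^2U_q(x_t)]\le Cm(t-L)+C\gamma_t^{a'+1}\le Cm(t)+C\gamma_te_t.$$

These two bounds give (17).

**Step 4: contraction.** Fix $T\ge1$, and let $t\ge t_*$. Itô's formula gives

$$m(t+T)\le m(t)-2\int_t^{t+T}\gamma_u\,\mathbb E\big[\psi+\phi+\langle z_u,h_\varepsilon-h_{1/N}\rangle\big](\hat\theta_u,x_u)\,\mathrm du+CT\gamma_t^2/M.$$

By (16), the term $\phi$ contributes at most $C_T\gamma_t^2e_t$. By (15) and Young's inequality, the third term contributes at most

$$C_T\gamma_t|\delta|\big(m(t)^{1/2}+\gamma_te_t^{1/2}\big)\le\gamma_tm(t)+C_T\gamma_t^2e_t.$$

In the term $\psi$, replacing $\hat\theta_u$ by $\hat\theta_t$ costs $C_T\gamma_t^2e_t$, by (7), (14) and (15). Replacing $\gamma_u$ by $\gamma_t$ then costs $C_T(\gamma_t-\gamma_{t+T})m(t)+C_T\gamma_t^2e_t$, by (4), (7) and (17). Now condition at time $t$, apply Assumption 9, and use (17) again. We arrive at

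$$m(t+T)\le\big[1-(2\eta T-C_1)\gamma_t+C_T(\gamma_t-\gamma_{t+T})\big]m(t)+C_T\gamma_t^2e_t,$$

where $C_1$ does not depend on $T$.

Choose $\omega\in(\max(1,a)\zeta,2\eta)$, and fix $T$ with $2\eta T-C_1\ge\omega T$. Put $t_n=t_*+nT$ and $s_n=T\sum_{k<n}\gamma_{t_k}$. The differences $\gamma_{t_k}-\gamma_{t_{k+1}}$ have a bounded sum, so iteration gives

$$m(t_n)\le C\exp(-\omega s_n)+C\sum_{k<n}\gamma_{t_k}\exp\big(-\omega(s_n-s_k)\big)\Big(\frac{\gamma_{t_k}}M+\delta^2+\gamma_{t_k}^a\Big).$$

Assumption 12 gives $\gamma_{t_k}\le C\gamma_{t_n}\exp(\zeta(s_n-s_k))$, and in particular $\exp(-\omega s_n)\le C\gamma_{t_n}^a$. Moreover, $\sum_{k<n}T\gamma_{t_k}\exp(-c(s_n-s_k))\le1/c$ for every $c>0$. This proves (6) at the times $t_n$. Intermediate times follow from (12) and (15), and times $t\le t_*$ from the boundedness of $\Theta$. ∎

*The learning rate in Remark 14.* Let $S_t=\int_0^t\gamma_s\,\mathrm ds$ and $F_t=\int_0^t\gamma_s^2e^{2\eta_0S_s}\mathrm ds$. The condition from [1] states that $F_t\le C_0\gamma_te^{2\eta_0S_t}$, where we may assume that $C_0>1/\eta_0$. Thus $\dot F_t\ge\gamma_tF_t/C_0$, and $F_s\le F_te^{-(S_t-S_s)/C_0}$ for $s\le t$. Since $\gamma$ is non-increasing, $F_s\ge c\gamma_se^{2\eta_0S_s}$ for $s\ge1$. Combining these bounds gives Assumption 12 with $\zeta=2\eta_0-1/C_0$.

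### B.6 Proof of Theorem 15

All limits are taken along the given sequence. Assumption 12 holds for any $\zeta\in(\kappa,2\eta)$, and $\delta^2\le C\gamma_t$. Theorem 13 therefore gives $m(s)\le C\gamma_s$ for $s\le t$.

Fix $\tau>0$, and define $s_0$ by $\int_{s_0}^t\gamma_u\,\mathrm du=\tau$. Then $s_0\to\infty$ and $t-s_0\asymp1/\gamma_t$. Uniformly on $[s_0,t]$,

$$\gamma_s/\gamma_t=(1+o(1))\exp\Big(\kappa\int_s^t\gamma_u\,\mathrm du\Big).$$

Let $G$, $f$, $J$ and $k$ be the values of $G^{12}_\varepsilon$, $h_\varepsilon$, its Jacobian in $\theta$ and its derivative in $\varepsilon$, all at $(\theta,\varepsilon)=(\theta_0,1/N)$. These are functions of $x$.

**Step 1: stationary approximation.** We couple $x$ with $x^\circ$ on $[s_0,\infty)$, using the same Brownian motions. In regime (I), use a maximal coupling at time $s_0$ and Proposition 6. In regime (II), use Lemma 18 and exchangeability. Assumption 1 and the moment bounds then give, for every $q$,

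$$\sup_{s\ge s_0}\big\|(G,f,J,k)(x_s)-(G^\circ_s,f_s^\circ,J_s^\circ,k_s^\circ)\big\|_q\to0,\tag{18}$$

where $J^\circ$ and $k^\circ$ are the stationary counterparts of $J$ and $k$. The process $x^\circ$, jointly with its Brownian increments, is mixing. In (I) this follows from Proposition 6. In (II) it holds because, by (C), two solutions of the equation with frozen law $\pi$ and the same noise approach each other.

The difference $B^{123}_{\varepsilon_\circ}-B^\circ$ is orthogonal to every square-integrable functional of $(x^{\circ,1},x^{\circ,2},w^1)$. In (II) this follows from independence. In (I), replace the label $3$ by each of $3,\dots,N$ and average. Consequently $\mathbb EJ_0^\circ=H$, $\mathbb Ek_0^\circ=\beta$, and $f^\circ$ is uncorrelated with $\int G^\circ\mathrm dw^1$.

Since $\bar f=0$, Proposition 8 and (18) give $|\mathbb E[f_0^\circ f_s^{\circ\top}]|\le Ce^{-cs}$. Thus $\Gamma$ is well defined, and

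$$\Gamma_T:=\frac1T\operatorname{Cov}\Big(\int_0^T(G_s^\circ\,\mathrm dw_s^1-f_s^\circ\,\mathrm ds)\Big)\longrightarrow\Gamma\quad\text{as }T\to\infty.$$

Finally, $\partial_\theta^2\mathcal L^N(\theta_0)\succeq\eta I$ by (11). This matrix equals $\lim_{s\to\infty}\mathbb EJ(x_s)$, so $H\succeq\eta I$ by (18).

**Step 2: linearisation.** Let $\chi$ be smooth, compactly supported in $\operatorname{int}\Theta$, and equal to $\theta-\theta_0$ near $\theta_0$. Put $Z_s=\chi(\hat\theta_s)$. Then $|Z_s-z_s|\le C|z_s|^2$, so it suffices to treat $Z_t$. The reflection does not appear in Itô's formula for $Z$. Define

$$S_s=\int_0^s\big(G(x_u)\,\mathrm dw^1_u-f(x_u)\,\mathrm du\big),\qquad\Phi_s=\gamma_t^{-1/2}\gamma_s\exp\Big(-H\int_s^t\gamma_u\,\mathrm du\Big).$$

On $[s_0,t]$ we have $|\Phi_s|\le C_\tau\gamma_t^{1/2}$ and $|\dot\Phi_s|\le C_\tau\gamma_t^{3/2}$. Taylor expansion and variation of constants give

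$$\begin{aligned}\gamma_t^{-1/2}Z_t={}&\gamma_t^{-1/2}e^{-H\tau}Z_{s_0}-\delta\gamma_t^{-1/2}H^{-1}(I-e^{-H\tau})\beta+\int_{s_0}^t\Phi_s\,\mathrm dS_s\\&-\int_{s_0}^t\Phi_s\big[(J(x_s)-H)Z_s+\delta(k(x_s)-\beta)\big]\mathrm ds+\int_{s_0}^t\Phi_s\big[R_s\,\mathrm ds+R_s'\,\mathrm dw_s^1\big],\end{aligned}\tag{19}$$

where $|R_s|+|R'_s|^2\le(|z_s|^2+\delta^2+\gamma_s)\,\mathcal U(x_s)$. By (13) with $\nu=1/4$, this bound has expectation $O(\gamma_t^{3/4})$. The last integral in (19) therefore tends to zero in $L^1$.

For the preceding integral, split $[s_0,t]$ into blocks of length $T$. On each block, freeze $\Phi$ and $Z$ at the left endpoint. By (9), the total error, including a final incomplete block, is at most $C_{\tau,T}\gamma_t^{1/2}$ in $L^1$. Since $\|Z_s\|_2+|\delta|\le C_\tau\gamma_t^{1/2}$, the frozen sum has $L^1$ norm at most

$$C_\tau\sup_{s\ge s_0}\Big\|\frac1T\int_s^{s+T}\big(J(x_u)-H,\ k(x_u)-\beta\big)\,\mathrm du\Big\|_2.$$

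By (18) and the mean ergodic theorem, the limit superior of this quantity tends to zero as $T\to\infty$. So this integral also tends to zero in $L^1$.

**Step 3: the Gaussian term.** By Proposition 8, $v=\int_0^\infty P_uf\,\mathrm du$ satisfies $|v|\le\mathcal U$, uniformly in $N$. The process $\mathsf M_s=S_s-v(x_s)+v(x_0)$ is a martingale. It has a continuous version, since the filtration is generated by $x_0$ and the Brownian motions. Its increments over unit intervals are bounded in every $L^q$. Integration by parts shows that

$$\Big\|\int_{s_0}^t\Phi\,\mathrm dS-\int_{s_0}^t\Phi\,\mathrm d\mathsf M\Big\|_1\le C_\tau\gamma_t^{1/2}.$$

To identify the bracket, take $L$ consecutive blocks of integer length $T$, starting at $s\ge s_0$. Let $\Delta_l$ denote the increment over the $l$th block. We have $\|\Delta_l\mathsf M-\Delta_lS\|_2\le C$ and $\|\Delta_l\mathsf M\|_2\le CT^{1/2}$. The matrices $\Delta_l\mathsf M(\Delta_l\mathsf M)^\top-\Delta_l\langle\mathsf M\rangle$ are martingale differences with $L^2$ norm at most $C_T$. Hence

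$$\Big\|\frac{\langle\mathsf M\rangle_{s+LT}-\langle\mathsf M\rangle_s}{LT}-\frac1{LT}\sum_{l=1}^L\Delta_lS(\Delta_lS)^\top\Big\|_1\le C_TL^{-1/2}+CT^{-1/2}.$$

By (18), we may replace the increments of $S$ by their stationary counterparts, with an error that is $o(1)$ uniformly in $s$. The resulting average tends to $\Gamma_T$ in $L^1$ as $L\to\infty$. Choosing first $T$ and then $L$, we can therefore make

$$\limsup\ \sup_{s\ge s_0}\Big\|\frac{\langle\mathsf M\rangle_{s+LT}-\langle\mathsf M\rangle_s}{LT}-\Gamma\Big\|_1$$

arbitrarily small. Freezing $\Phi$ on blocks of length $LT$ now gives

$$\int_{s_0}^t\Phi_s\,\mathrm d\langle\mathsf M\rangle_s\,\Phi_s^\top-\int_{s_0}^t\Phi_s\Gamma\Phi_s^\top\mathrm ds\longrightarrow0\quad\text{in }L^1.$$

After the substitution $u=\int_s^t\gamma$, the deterministic integral tends to $\Sigma_\tau=\int_0^\tau e^{\kappa u}e^{-Hu}\Gamma e^{-Hu}\mathrm du$. By (F5), $\int_{s_0}^t\Phi\,\mathrm dS$ converges in law to $\mathsf N(0,\Sigma_\tau)$.

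**Step 4: conclusion.** For fixed $\tau$, the right-hand side of (19) without its first term converges in law to $\mathsf N(-\lambda H^{-1}(I-e^{-H\tau})\beta,\Sigma_\tau)$. The $L^2$ norm of the first term has limit superior at most $Ce^{-(\eta-\kappa/2)\tau}$, with $C$ independent of $\tau$. Letting $\tau\to\infty$ completes the proof. ∎
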